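# Worst-Case Limits on the Block Length in State Evolution for Approximate Message Passing with Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate message passing with side information (AMP-SI) estimates a length-$n$ signal from noisy linear measurements using a conditional-mean denoiser. Liu, Rush and Baron showed that state evolution (SE) predicts its mean square error when the denoiser is uniformly Lipschitz, and applied this to blocks of fixed length $K$. We determine how fast $K$ may grow in the worst case. We assume an i.i.d. Gaussian matrix, nonzero i.i.d. noise with a finite fourth moment, and i.i.d. blocks whose energy is $O(K)$ and has variance $O(K)$.

Fix $t$, and suppose that each of the first $t$ iterations lowers the predicted error by a constant. Then SE is accurate at iteration $t$ to order $\sqrt{K^t/n}$. An i.i.d. $\pm1$ signal with parity checks as side information, tuned to the measurement rate and noise level, attains this order. The threshold is therefore $K\asymp n^{1/t}$. Without the progress condition, SE holds at every fixed iteration if $K=n^{o(1)}$, and no positive power of $n$ can be allowed. For binary signals, we also bound the gain over separable denoising in terms of the Lipschitz constant.

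## 1 Introduction

Many estimation problems ask for a vector $x\in\mathbb R^n$ given
$$y=Ax+w,$$
where $A\in\mathbb R^{m\times n}$ is known and $w$ is noise with second moment $\sigma_w^2$. Approximate message passing (AMP) [2] treats this problem by repeated denoising. We write $\delta=m/n$ for the measurement rate.

**AMP with Side Information (AMP-SI):** When side information (SI) $\tilde x$ is also observed, AMP-SI [3] uses the denoiser
$$g_t(a,b)=\mathbb E[x\mid x+\lambda_tz=a,\ \tilde x=b],\qquad z\sim\mathcal N(0,I_n),$$
defined for every $a$ by Bayes' formula. Starting from $x^0=0$ and $r^0=y$, it iterates
$$x^{t+1}=g_t(x^t+A^Tr^t,\tilde x),\qquad r^{t+1}=y-Ax^{t+1}+\frac{r^t}{m}\operatorname{div}g_t(x^t+A^Tr^t,\tilde x).\tag{1}$$
Here $\operatorname{div}$ is the trace of the Jacobian in the first argument. The mean square error (MSE) of the algorithm is $\widehat D_t=\|x^t-x\|^2/n$.

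**State Evolution (SE):** Our signal laws change with $n$, so we evaluate SE at finite $n$. Let $M(\tau)=\frac1n\mathbb E\|x-\mathbb E[x\mid x+\sqrt\tau z,\tilde x]\|^2$, and set
$$D_0=\tfrac1n\mathbb E\|x\|^2,\qquad \lambda_t^2=\sigma_w^2+D_t/\delta,\qquad D_{t+1}=M(\lambda_t^2).\tag{2}$$

Building on [4], Liu, Rush and Baron [1] showed that SE gives the limit of $\widehat D_t$. Their key assumption, (B2), bounds the Lipschitz constant of $g_t$ uniformly in $n$. They verify it for a model with independent blocks of fixed length $K$. For general blocks the Lipschitz constant can be of order $K$, so their theorem does not cover growing $K$.

**Related Work:** Rush and Venkataramanan [7] give finite-sample bounds for separable Lipschitz denoisers, under a stopping rule that plays the role of our progress condition. Their analysis of sparse superposition codes [8] allows growing blocks for one specific denoiser. Reeves [10] gives dimension-free bounds for non-separable Lipschitz maps, and Ranasinghe et al. [11] treat scalar denoisers with jumps. In our setting, propagating errors through the Lipschitz constant costs a factor of order $K$ per iteration. We show that, under the progress condition, the true worst-case factor is $\sqrt K$. We know of no earlier matching upper and lower bounds in the block length.

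Several of our tools are borrowed. Gaussian conditioning is due to Bolthausen [5] and Bayati and Montanari [6], and we use it in a form close to that of Li and Wei [9]. Dytso et al. [12] showed that the minimum MSE of a length-$K$ code needs a window of order $K^{-1/2}$ to drop. Lemma 2.1(ii) is a version of this fact. Describing a source by parity checks goes back to Wyner [13], and the $\sqrt K$ window in our construction is the usual dispersion window [14]. Theorem 2.3 uses stochastic localization as in Eldan and Shamir [15], who compare entropies under a stronger covariance hypothesis.

**Contribution and Outline:** Section 2 states the upper bound, the matching lower bound, and a limit on the gain available to binary signals under (B2). Section 3 constructs the extremal example and revisits the block-sparse model of [1]. Sections 4–6 prove the theorems.

**Notation:** Norms are Euclidean unless marked otherwise. Lipschitz constants of denoisers refer to the first argument. Positive constants $c,C$ may depend on the iteration number and on the fixed quantities in (H1)–(H3), but not on $n$, $K$ or the block law. A scalar or vector is $O_P(a)$ if its norm is at most $a$ times a tight sequence of random variables.

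## 2 Main Results

### 2.1 Growing blocks

Let $n=NK\to\infty$ and $\delta\to\delta_\infty\in(0,\infty)$. Fix $t\ge1$. We use the following assumptions.

**(H1)** The entries of $A$ are i.i.d. $\mathcal N(0,1/m)$. The entries of $w$ are i.i.d. from a fixed law with $\sigma_w^2>0$ and finite fourth moment. The objects $A$, $w$ and $(x,\tilde x)$ are independent.

**(H2)** The pair $(x,\tilde x)$ consists of $N$ independent copies of a block $(X,\tilde X)$, where $X\in\mathbb R^K$ and $\tilde X$ is arbitrary. The block law may depend on $n$. For a constant $B$, we have $\|X\|^2\le BK$ almost surely and $\operatorname{Var}\|X\|^2\le BK$.

**(H3)** For a constant $\kappa>0$, we have $D_j-D_{j+1}\ge\kappa$ for $0\le j<t$.

Assumption (H2) covers bounded i.i.d. signals and blocks of constant energy $O(K)$, with any blockwise SI. Under (H2), $g_j$ acts block by block, and we also write $g_j$ for its action on one block. Its loss and risk at a possibly mismatched noise variance $\tau$ are
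$$\mathcal L_j(\tau)=\tfrac1K\|g_j(X+\sqrt\tau Z,\tilde X)-X\|^2,\qquad R_j(\tau)=\mathbb E\mathcal L_j(\tau),$$
where $Z\sim\mathcal N(0,I_K)$. Thus $R_j\ge M$ and $R_j(\lambda_j^2)=D_{j+1}$. The next lemma is proved in Appendix A.

**Lemma 2.1.** *Assume (H1) and (H2). The Jacobian $J_j$ of the block denoiser is $\lambda_j^{-2}$ times the posterior covariance, and the following hold.*

*(i) We have $\|g_j\|^2\le BK$ and $\|J_j\|_{\rm op}\le\operatorname{tr}J_j\le CK$. The function $\operatorname{tr}J_j$ is $CK^{3/2}$-Lipschitz.*

*(ii) For $\tau$ in a fixed compact subset of $(0,\infty)$,*
$$R_j'(\tau)^2\le CK\,\mathbb E\operatorname{Var}(\mathcal L_j(\tau)\mid X,\tilde X)\le C'K,\qquad |R_j''(\tau)|\le CK.$$

*(iii) $R_j'(\lambda_j^2)=K^{-1}\,\mathbb E\operatorname{tr}\big[J_j(X+\lambda_jZ,\tilde X)^2\big]$.*

**Theorem 2.1.** *Assume (H1) and (H2).*

*(a) If (H3) holds, then $\widehat D_t-D_t=O_P\big(\sqrt{K^t/n}\big)$.*

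*(b) Without (H3), $\widehat D_t-D_t=O_P\big(K^t\sqrt{\log n/n}\big)$.*

Part (b) is what a Lipschitz argument gives. The next theorem shows that the order in part (a) is optimal, even if SE is replaced by a predictor that knows the realized signal, SI and noise.

**Theorem 2.2.** *Assume (H1), and fix $t\ge1$ and $\eta>0$. There are $c,\gamma>0$ with the following property. Whenever $K\to\infty$ and $K^t\le\gamma n$, there are block laws satisfying (H2) and (H3) for large $n$ such that*
$$\liminf_n\ \mathbb P\Big(|\widehat D_t-\psi_n(x,\tilde x,w)|\ge c\sqrt{K^t/n}\Big)\ge1-\eta$$
*for every sequence of measurable functions $\psi_n$. In these laws, $x$ is uniform on $\{\pm1\}^n$ and the SI consists of parity checks on each block.*

**Corollary 2.1.** *Assume (H1).*

1. *If (H2) holds and $K=n^{o(1)}$, then $\widehat D_t-D_t\to0$ in probability for every fixed $t$.*
2. *If (H2) and (H3) hold and $K=o(n^{1/t})$, then $\widehat D_t-D_t\to0$ in probability.*
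3. *For every $t$, there are $c>0$ and a sequence of models satisfying (H2) and (H3), with $K\le n^{1/t}$, for which $|\widehat D_t-D_t|\ge c$ with probability at least $0.99$.*

*Proof.* The first two claims follow from Theorem 2.1. For the third, apply Theorem 2.2 with $\eta=0.005$, $\psi_n=D_t$ and $n=\lceil1/\gamma\rceil K^t$, for large $K$. ∎

By Lemma 2.1(i), SE can therefore fail for conditional-mean denoisers with Lipschitz constant $O(n^\epsilon)$, for any $\epsilon>0$.

**Remark.** The SI in Theorem 2.2 is chosen as a function of $\delta$, $\sigma_w$ and $t$. The theorem does not assert that SE fails for a given SI model at a typical noise level.

### 2.2 Bounded Lipschitz constant

The next result explains why one would want the Lipschitz constant to grow. It needs no block structure. Let
$$M_{\rm sep}(\tau)=\frac1n\sum_{i=1}^n\mathbb E\big(x_i-\mathbb E[x_i\mid x_i+\sqrt\tau z_i,\tilde x]\big)^2.$$
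This is the risk of the best separable denoiser that may use all of the SI. Define $D_t^{\rm sep}$ by (2) with $M_{\rm sep}$ in place of $M$.

**Theorem 2.3.** *Let $x\in\{\pm1\}^n$ and $\tilde x$ have any joint law. Suppose that, at some noise level $\lambda>0$, the conditional denoiser is $L$-Lipschitz for almost every value of the SI, where $L>0$. Put $\beta=L\lambda^2$. Then for all $\tau>0$ and $t\ge0$,*
$$M(\tau)\ge M_{\rm sep}(\tau/\beta),\qquad D_t(\delta,\sigma_w^2)\ge D_t^{\rm sep}(\beta\delta,\sigma_w^2/\beta).$$
*For integer $\beta$, equality holds when there is no SI and $x$ consists of independent uniform signs, each repeated $\beta$ times.*

The parameters $(\beta\delta,\sigma_w^2/\beta)$ describe $\beta$ times as many measurements, each with the original signal-to-noise ratio. So for binary signals, non-separable denoising saves at most a factor $\beta$ in measurements in SE.

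## 3 Examples

### 3.1 Binary signal with parity-check SI

Identify $\{\pm1\}^K$ with $\mathbb F_2^K$, and let $X$ be uniform. For a linear code $\mathcal C$, let $[X]_{\mathcal C}$ be the coset containing $X$. Knowing the coset is equivalent to knowing the code and the values of its parity checks. Define
$$s_{\mathcal C}(\tau)=\frac1{K\tau^2}\,\mathbb E\operatorname{tr}\Big[\operatorname{Cov}\big(X\mid X+\sqrt\tau Z,[X]_{\mathcal C}\big)^2\Big].$$
By Lemma 2.1(iii), this is the slope of the risk at the matched noise level. The following lemma, proved in Appendix B, shows that the slope can have the largest possible order at any prescribed level.

**Lemma 3.1.** *For every compact $I\subset(0,\infty)$ there is $c_*>0$ such that $\max_{\mathcal C}s_{\mathcal C}(\tau)\ge2c_*\sqrt K$ for all large $K$ and all $\tau\in I$.*

We now arrange for SE to land on such a steep point at every iteration. Each block draws a code independently from a common distribution and reveals its coset.

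**Lemma 3.2.** *Fix $t$. There are $c_0,c_1,\kappa>0$ such that, for all large $K$, some distribution on codes satisfies (H2), (H3) and*
$$R_j'(\tau)\ge c_0\sqrt K\qquad\text{whenever }|\tau-\lambda_j^2|\le c_1/\sqrt K,\quad0\le j<t.\tag{3}$$

*Proof.* Assumption (H2) holds with $B=1$. Let $I=[\sigma_w^2,\sigma_w^2+1/\delta]$, which lies in a fixed compact subset of $(0,\infty)$. There are finitely many codes of length $K$, and each $s_{\mathcal C}$ is continuous. By Lemma 3.1, the probability distribution
$$\nu_\tau(\mathcal C)\ \propto\ \big(s_{\mathcal C}(\tau)-c_*\sqrt K\big)_+$$
is well defined and continuous in $\tau\in I$.

Given $(\tau_0,\dots,\tau_{t-1})\in I^t$, draw the code from $t^{-1}\sum_j\nu_{\tau_j}$. The function $M$ is the corresponding mixture of the functions for the individual codes. Hence the map
$$(\tau_0,\dots,\tau_{t-1})\mapsto(\lambda_0^2,\dots,\lambda_{t-1}^2)$$
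defined by (2) is continuous from $I^t$ to itself. Brouwer's theorem gives a fixed point. At that point, Lemma 2.1(iii) gives $R_j'(\lambda_j^2)\ge c_*\sqrt K/t$. Since $|R_j''|\le CK$, we obtain (3).

It remains to check (H3). The best linear estimator shows that $D_1\le\lambda_0^2/(1+\lambda_0^2)$, while $D_0=1$. Suppose that $D_j-D_{j+1}$ is bounded below by a constant for some $j\le t-2$. Then $\lambda_{j+1}^2\le\lambda_j^2-c_1/\sqrt K$ for large $K$. Since $M$ is nondecreasing,
$$D_{j+2}\le M(\lambda_j^2-c_1/\sqrt K)\le R_j(\lambda_j^2-c_1/\sqrt K)\le D_{j+1}-c_0c_1.$$
Induction gives (H3). ∎

### 3.2 Block-sparse signal with Gaussian SI

In the block-sparse model of [1], each block $X$ is a uniformly chosen standard basis vector, and $\tilde X=X+\mathcal N(0,\sigma^2I_K)$. The experiments there report that the advantage of blockwise denoising increases with $K$. Theorem 2.3 bounds this advantage for all $K$.

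The vector $2X-\mathbf 1$ is binary. For a unit vector $u$, the variable $\langle u,2X\rangle$ ranges over an interval of length at most $2\sqrt2$. Its variance under any posterior is therefore at most $2$, so the model without SI satisfies the hypothesis of Theorem 2.3 with $\beta=2$.

The pseudo-data and the SI together are equivalent to one Gaussian observation with precision $\lambda^{-2}+\sigma^{-2}$. It follows that the SE error of blockwise AMP-SI at $(\delta,\sigma_w^2,\sigma^2)$ is at least that of AMP-SI with the scalar posterior mean at $(2\delta,\sigma_w^2/2,\sigma^2/2)$. Equality holds at $K=2$, where each entry of a block determines the other.

## 4 Proof of Theorem 2.1

Write
$$q^j=x^j-x,\qquad h^j=q^j+A^Tr^j,\qquad\text{so that}\qquad q^{j+1}=g_j(x+h^j,\tilde x)-x.$$

The proof has four steps. Step 1 expresses $h^j$ as a combination of Gaussian vectors plus a remainder spanned by earlier errors. Step 2 treats the first iteration. Step 3 shows that a remainder of this special form is amplified by only $\sqrt K$. Step 4 is the induction.

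### 4.1 Step 1

Apply Gram–Schmidt to $q^0,q^1,\dots$ and to $r^0,r^1,\dots$, obtaining orthonormal vectors $v_i$ and $u_i$. In a degenerate case, choose the next vector by a fixed measurable rule. Write
$$q^j=\sqrt m\sum_{i\le j}p_{ji}v_i,\qquad r^j=\sqrt m\sum_{i\le j}\widehat\Gamma_{ji}u_i.$$
Thus $\widehat\Gamma$ is the Cholesky factor of $(\langle r^i,r^j\rangle/m)$. Lemma 2.1(i), the recursion (1) and $\|A\|_{\rm op}=O_P(1)$ show that all these coefficients are $O_P(1)$.

**Lemma 4.1.** *Assume (H1) and (H2). There are independent standard Gaussian vectors $\zeta^0,\dots,\zeta^t\in\mathbb R^n$, independent of $(x,\tilde x)$, with the following property. Put*
$$S_{ji}=\frac{\langle\zeta^i,q^{j+1}\rangle-\widehat\Gamma_{ji}\operatorname{div}g_j(x+h^j,\tilde x)}{n},\qquad\varepsilon_j=n^{-1/2}+\max_{i\le s<j}|S_{si}|,$$
*with $\varepsilon_0=n^{-1/2}$. Then, for $s\le j\le t$,*
$$\langle r^s,r^j\rangle/m=\sigma_w^2+\langle q^s,q^j\rangle/m+O_P(\varepsilon_j),\tag{4}$$
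$$h^j=\sum_{i\le j}\widehat\Gamma_{ji}\zeta^i+e^j,\qquad e^j\in\operatorname{span}(v_0,\dots,v_j),\qquad e^j=O_P(\sqrt n\,\varepsilon_j).\tag{5}$$

*Proof.* Let $G=\sqrt mA$. Given $(x,\tilde x,w)$, reveal $Gv_0,G^Tu_0,Gv_1,G^Tu_1,\dots$ in this order. Each query vector is determined by what precedes it. By Gaussian conditioning [5, 6], the part of $G$ orthogonal to all earlier left and right queries is conditionally distributed as the same part of a fresh Gaussian matrix.

Form $\xi^i$ from $Gv_i$ by replacing its components along $u_0,\dots,u_{i-1}$ with fresh standard Gaussians. Form $\zeta^i$ from $G^Tu_i$ by doing the same along $v_0,\dots,v_i$. Each of these vectors is standard Gaussian and independent of its past. In particular, $\langle\xi^i,u_k\rangle$ for $k<i$ and $\langle\zeta^i,v_k\rangle$ for $k\le i$ are $O_P(1)$.

By construction, $\langle u_k,Gv_i\rangle$ equals $\langle\zeta^k,v_i\rangle$ if $k<i$, and equals $\langle\xi^i,u_k\rangle$ if $k\ge i$. Hence, for $i\le j$,
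$$Gv_i=\xi^i+\sum_{k<j}\langle\zeta^k,v_i\rangle u_k+O_P(1),\qquad G^Tu_i=\zeta^i+\sum_{k\le j}\langle\xi^k,u_i\rangle v_k+O_P(1).\tag{6}$$
The last remainder lies in $\operatorname{span}(v_0,\dots,v_j)$.

The first formula in (6) gives
$$Aq^j=\sum_{i\le j}p_{ji}\xi^i+m^{-1/2}\sum_{k<j}\langle\zeta^k,q^j\rangle u_k+O_P(1).$$
The second term differs from the divergence term in $r^j$ by $nm^{-1/2}\sum_{k<j}S_{j-1,k}u_k$. Therefore
$$r^j=w-\sum_{i\le j}p_{ji}\xi^i+O_P(\sqrt n\,\varepsilon_j).$$
The Gram matrix of $w,\xi^0,\dots,\xi^j$ is $m\operatorname{diag}(\sigma_w^2,1,\dots,1)+O_P(\sqrt n)$. This proves (4), and also gives $\langle\xi^k,r^j\rangle=-mp_{jk}+O_P(n\varepsilon_j)$.

The second formula in (6) now yields
$$A^Tr^j=\sum_{i\le j}\widehat\Gamma_{ji}\zeta^i+m^{-1/2}\sum_{k\le j}\langle\xi^k,r^j\rangle v_k+O_P(1)=\sum_{i\le j}\widehat\Gamma_{ji}\zeta^i-q^j+e^j,$$
with $e^j$ as in (5). ∎

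### 4.2 Step 2

By the *ideal law* we mean the law obtained on replacing $h^0$ with $\lambda_0z$, where $z$ is standard Gaussian and independent of $(x,\tilde x,w)$.

**Lemma 4.2.** *Assume (H1)–(H3). For each $\eta>0$ there is $C_\eta$ such that, for large $n$, every event $\mathcal B$ determined by $(x,\tilde x,w,h^0)$ satisfies*
$$\mathbb P(\mathcal B)\le\eta+C_\eta\,\mathbb P_{\rm ideal}(\mathcal B).$$

*Proof.* We have $\|x\|^2=nD_0+O_P(\sqrt n)$ and $D_0\ge\kappa$, so we may restrict to $\|x\|^2\ge\kappa n/2$. Let $P$ project onto $x^\perp$. Given $x$, describe $h^0$ by
$$U=\langle h^0,x\rangle/\|x\|,\qquad V=\|Ph^0\|-\lambda_0\sqrt n,$$
and the direction of $Ph^0$. With the standard Gaussian vector $\xi=Gx/\|x\|$, we have
$$U=\|x\|\big(\|\xi\|^2/m-1\big)+\langle\xi,w\rangle/\sqrt m,\qquad Ph^0=(\|y\|/\sqrt m)\,Pz',$$
where $z'$ is standard Gaussian and independent of $(x,\tilde x,w,\xi)$. Under both laws, the direction of $Ph^0$ is conditionally uniform and independent of the other variables.

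Since $\|y\|^2/m=\lambda_0^2+O_P(n^{-1/2})$, both $U$ and $V$ are $O_P(1)$. These estimates follow from Chebyshev's inequality and are uniform over the block laws. Thus, outside an event of probability at most $\eta$, we also have $\|y\|^2\ge m\sigma_w^2/2$, and $(U,V)$ lies in a fixed box.

Condition on $(x,\tilde x,w)$. Splitting $\xi$ along $w$ writes $U$ as $\|x\|\chi^2_{m-1}/m$ plus an independent variable, so $U$ has bounded density. Given also $\xi$, with $\|y\|^2\ge m\sigma_w^2/2$, the variable $V$ is a scaled and shifted $\chi_{n-1}$ variable with bounded density.

Under the ideal law, $(U,V)/\lambda_0$ has independent components $\mathcal N(0,1)$ and $\chi_{n-1}-\sqrt n$. Its density is bounded below on any fixed box for large $n$. Comparing densities proves the lemma. ∎

Under the ideal law the blocks are independent, and orthogonality of conditional expectation gives $\mathbb E\langle q^s,q^1\rangle=nD_1$ for $s=0,1$. Chebyshev's inequality and Lemma 4.2 give
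$$\langle q^s,q^1\rangle/n=D_1+O_P\big(\sqrt{K/n}\big),\qquad s=0,1.\tag{7}$$

We need a better bound for $\varepsilon_1$. For a smooth $f$ with bounded derivative, $\langle Z,f(Z)\rangle-\operatorname{div}f(Z)$ has mean zero and variance $\mathbb E\|f\|^2+\mathbb E\operatorname{tr}[(\nabla f)^2]$; see [16]. Apply this to $f(Z)=g_0(X+\lambda_0Z,\tilde X)-X$ and average over $(X,\tilde X)$. By Lemma 2.1, the variance is at most $CK^{3/2}$. Summing over blocks and using Lemma 4.2,
$$\frac1n\Big(\langle h^0,q^1\rangle/\lambda_0-\lambda_0\operatorname{div}g_0(x+h^0,\tilde x)\Big)=O_P(K^{1/4}n^{-1/2}).$$
By (4) and (5), $\widehat\Gamma_{00}=\lambda_0+O_P(n^{-1/2})$ and $\zeta^0=h^0/\lambda_0+O_P(1)$. Consequently
$$\varepsilon_1=O_P(K^{1/4}n^{-1/2}).\tag{8}$$

### 4.3 Step 3

Fix $j<t$. Let $\theta=(\Gamma,\Delta)$ range over a fixed bounded set of pairs of lower triangular matrices indexed by $0,\dots,j$. On one block, with independent standard Gaussians $Z^0,\dots,Z^j$, define
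$$Q^0=-X,\qquad H^s=\sum_{i\le s}\big(\Gamma_{si}Z^i+\Delta_{si}Q^i\big),\qquad Q^{s+1}=g_s(X+H^s,\tilde X)-X.\tag{9}$$
Let $F_\theta$ be one of the following statistics:

- an *overlap* $\langle Q^s,Q^{j+1}\rangle/K$, with $s\le j+1$;
- a *Stein statistic* $\big(\langle Z^i,Q^{j+1}\rangle-\Gamma_{ji}\operatorname{div}g_j(X+H^j,\tilde X)\big)/K$, with $i\le j$.

Write $\overline F_\theta$ for its average over the $N$ blocks of $(x,\tilde x,\zeta^0,\dots,\zeta^j)$.

Under (H3), the matrix $(D_{\max(i,s)})_{i,s\le j}$ dominates $\kappa\sum_{k\le j}\mathbf 1_{\le k}\mathbf 1_{\le k}^T$, where $\mathbf 1_{\le k}$ is the indicator of $\{0,\dots,k\}$. Its eigenvalues are therefore bounded below. The same holds for $(\lambda^2_{\max(i,s)})_{i,s\le j}$, whose Cholesky factor we call $\Gamma^*$.

**Lemma 4.3.** *Assume (H1) and (H2).*

*(i) For a deterministic set $\Theta$ of diameter at most $\rho$,*
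$$\sup_{\theta\in\Theta}|\overline F_\theta-\mathbb EF_\theta|=O_P\Big(\sqrt{K\log(2+\rho K^{j+1}\sqrt n)/n}\Big).$$

*(ii) If the diagonal of $\Gamma$ is bounded away from zero, then $|\mathbb EF_{\Gamma,\Delta}-\mathbb EF_{\Gamma,0}|\le C\sqrt K\|\Delta\|$.*

*(iii) Let $\Delta=0$. The Stein statistics have mean zero, and $\mathbb E\|Q^{j+1}\|^2/K=R_j((\Gamma\Gamma^T)_{jj})$. If (H3) holds and $\|\Gamma-\Gamma^*\|\le c$, every overlap has mean $D_{j+1}+O(\sqrt K\|\Gamma-\Gamma^*\|)$.*

*Proof.* (i) Put $\Omega=1+\sum_i\|Z^i\|/\sqrt K$, which is sub-Gaussian uniformly in $K$. Lemma 2.1(i) and induction in (9) give
$$|F_\theta|\le C\Omega,\qquad|F_\theta-F_{\theta'}|\le CK^{j+1}\Omega^2\|\theta-\theta'\|.$$
Cover $\Theta$ by a net of mesh $K^{-j-1}n^{-1/2}$, with at most $(2+\rho K^{j+1}\sqrt n)^C$ points. Passing to the net costs $O_P(n^{-1/2})$. The sub-Gaussian tail bound for an average of $N=n/K$ independent terms and a union bound prove the claim.

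(ii) Define $\widetilde Z^s=Z^s+\sum_{i\le s}(\Gamma^{-1}\Delta)_{si}Q^i$. Running (9) on $\widetilde Z$ with parameter $(\Gamma,0)$ produces the same $H$ and $Q$ as running it on $Z$ with $(\Gamma,\Delta)$. Since $\|Q^i\|\le C\sqrt K$,
$$F_{\Gamma,\Delta}(Z)=F_{\Gamma,0}(\widetilde Z)+O(\|\Delta\|).$$
Given $X,\tilde X,\widetilde Z^0,\dots,\widetilde Z^{s-1}$, the vector $\widetilde Z^s$ is Gaussian with identity covariance and a mean of norm at most $C\sqrt K\|\Delta\|$. Let $\mu$ and $\nu$ be the laws of $(X,\tilde X,\widetilde Z)$ and $(X,\tilde X,Z)$. The chain rule for relative entropy gives $\mathrm{KL}(\mu\|\nu)\le CK\|\Delta\|^2$.

Cauchy–Schwarz and the inequality $\int(\sqrt{d\mu}-\sqrt{d\nu})^2\le\mathrm{KL}(\mu\|\nu)$ give
$$|\mathbb E_\mu f-\mathbb E_\nu f|^2\le2\big(\mathbb E_\mu f^2+\mathbb E_\nu f^2\big)\,\mathrm{KL}(\mu\|\nu).$$
Take $f=F_{\Gamma,0}$, whose second moment is bounded under both laws.

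(iii) The first two claims are Gaussian integration by parts and the definition of $R_j$.

At $\Gamma=\Gamma^*$, the differences $H^i-H^j$, $i\le j$, are independent of $(X,\tilde X,H^j)$. Hence $g_j(X+H^j,\tilde X)$ is the conditional mean of $X$ given $\tilde X$ and all the observations $X+H^i$. The difference $Q^s-Q^{j+1}$ is a function of these data, so it is orthogonal to $Q^{j+1}$ in expectation. Every overlap thus has mean $D_{j+1}$.

For $\Gamma$ near $\Gamma^*$, the relative entropy between the two Gaussian laws of $H$ is at most $CK\|\Gamma-\Gamma^*\|^2$. Overlaps are bounded functions of $(X,\tilde X,H)$, so Pinsker's inequality finishes the proof. ∎

### 4.4 Step 4

Put $\alpha_j=\sqrt{K^j/n}$.

**Lemma 4.4.** *Assume (H1)–(H3) and $K^t\le n$. For $1\le j\le t$ and $s\le j$,*
$$\varepsilon_j=O_P(K^{-1/4}\alpha_j),\qquad\langle q^s,q^j\rangle/n=D_j+O_P(\alpha_j).\tag{10}$$
*For $1\le j<t$,*
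$$\widehat D_{j+1}=R_j\big(\sigma_w^2+\widehat D_j/\delta\big)+O_P(K^{-1/4}\alpha_{j+1}).\tag{11}$$

*Proof.* Assumption (H2) gives $\widehat D_0=D_0+O_P(\alpha_0)$, and (7) and (8) give (10) for $j=1$. Suppose that (10) holds up to some $j<t$. Note that $\alpha_j^2\le n^{j/t-1}\to0$.

The Gram matrix of $q^0/\sqrt n,\dots,q^j/\sqrt n$ then has eigenvalues bounded below with probability tending to one. So in (5) we may write $e^s=\sum_{i\le s}\widehat\Delta_{si}q^i$ for $s\le j$. By (4), (5) and smoothness of the Cholesky factorization,
$$\widehat\Delta=O_P(K^{-1/4}\alpha_j),\qquad\widehat\Gamma-\Gamma^*=O_P(\alpha_j).$$

The blocks of the actual iterates satisfy (9) exactly at $\widehat\theta=(\widehat\Gamma,\widehat\Delta)$. Apply Lemma 4.3(i) on a ball around $(\Gamma^*,0)$ whose radius is a large constant times $\alpha_j$, and then apply Lemma 4.3(ii). This gives
$$\overline F_{\widehat\theta}=\mathbb EF_{\Gamma,0}\big|_{\Gamma=\widehat\Gamma}+O_P\Big(K^{1/4}\alpha_j+\sqrt{K\log(2K)/n}\Big).$$
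Since $j\ge1$, the remainder is $O_P(K^{-1/4}\alpha_{j+1})$.

Lemma 4.3(iii) now gives (10) at $j+1$, together with
$$\widehat D_{j+1}=R_j(\|r^j\|^2/m)+O_P(K^{-1/4}\alpha_{j+1}).$$
Combining this with (4) and $|R_j'|\le C\sqrt K$ proves (11). ∎

Part (a) of Theorem 2.1 follows from (10) when $K^t\le n$. When $K^t>n$ it is trivial, because $\widehat D_t,D_t\in[0,4B]$.

For part (b), we may likewise assume $K^t\sqrt{\log n/n}\le1$. By Lemma 2.1(i) and Cauchy–Schwarz over the blocks, deleting $e^j$ from (5) changes $\widehat D_{j+1}$ and each $S_{ji}$ by $O_P(K\varepsilon_j)$. Apply Lemma 4.3(i) and the first two claims of Lemma 4.3(iii), with $\Delta=0$ and $\rho$ constant. We obtain
$$\varepsilon_{j+1}+\big|\widehat D_{j+1}-R_j(\|r^j\|^2/m)\big|=O_P\big(K\varepsilon_j+\sqrt{K\log n/n}\big).$$
With (4) and Lemma 2.1(ii), induction gives
$$\varepsilon_j+|\widehat D_j-D_j|=O_P\big(K^j\sqrt{\log n/n}\big).$$
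For $j<t$ this bound tends to zero, so $\|r^j\|^2/m$ stays in a compact subset of $(0,\infty)$ with high probability, as Lemma 2.1(ii) requires. ∎

## 5 Proof of Theorem 2.2

Use the model of Lemma 3.2, and take $\gamma\le1$. We show that the first iteration creates a fluctuation of order $\sqrt{K/n}$ and that each later iteration multiplies it by order $\sqrt K$.

Let $f_j(u)=R_j(\sigma_w^2+u/\delta)$ and $\Phi=f_{t-1}\circ\dots\circ f_1$, with $\Phi$ the identity if $t=1$. Each $f_j$ maps $[0,4]$ to itself, is $C\sqrt K$-Lipschitz there, and sends $D_j$ to $D_{j+1}$. Iterating (11) and using $K\to\infty$,
$$\widehat D_t=\Phi(\widehat D_1)+O_P(K^{-1/4}\alpha_t)=\Phi(\widehat D_1)+o_P(\alpha_t).\tag{12}$$

Define
$$\mathcal I=\{u\in[0,4]:|u-D_1|\le c_2K^{-(t-1)/2}\}.$$
For $u\in\mathcal I$ and $1\le j<t$, the input to $f_j$ in $\Phi(u)$ is within $Cc_2K^{(j-t)/2}\le Cc_2/\sqrt K$ of $D_j$. If $c_2$ is small enough, (3) applies at every stage. Hence $\Phi'\ge c_3K^{(t-1)/2}$ on $\mathcal I$. It follows that
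$$\mathcal J=\{u\in\mathcal I:|\Phi(u)-\psi_n|\le2c\alpha_t\}$$
is an interval, determined by $(x,\tilde x,w)$, of length at most $4c/(c_3\sqrt N)$. Here $c$ is the constant of the theorem, still to be chosen.

Under the ideal law, $\widehat D_1$ is an average of $N$ i.i.d. variables in $[0,4]$ with mean $D_1$. Chebyshev's inequality gives
$$\mathbb P_{\rm ideal}(\widehat D_1\notin\mathcal I)\le CK^{t-1}/N\le C\gamma.$$

Given $(x,\tilde x,w)$, these variables remain independent. Their conditional variances are bounded i.i.d. functions of the blocks. By (3) at $j=0$ and Lemma 2.1(ii), these variances have mean at least some $c_4>0$. Their sum is therefore at least $c_4N/2$, except with probability $C/N$. The Berry–Esseen theorem, applied conditionally, gives
$$\mathbb P_{\rm ideal}(\widehat D_1\in\mathcal J)\le C(c+N^{-1/2})\le C(c+\sqrt\gamma),$$
since $N\ge1/\gamma$.

By (12) and Lemma 4.2,
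$$\limsup_n\ \mathbb P\big(|\widehat D_t-\psi_n|<c\alpha_t\big)\le\eta/2+C_{\eta/2}\,C(c+\sqrt\gamma).$$
The constants on the right do not depend on $c$ or $\gamma$. Choosing both small enough completes the proof. ∎

## 6 Proof of Theorem 2.3

Fix a value of the SI, and let $\mu$ be the conditional law of $x$. For $h\in\mathbb R^n$, put $\mu_h(x)\propto e^{\langle h,x\rangle}\mu(x)$. The Jacobian of the denoiser at $a$ is $\lambda^{-2}\operatorname{Cov}(\mu_{a/\lambda^2})$. The hypothesis therefore says that $\operatorname{Cov}(\mu_h)\preceq\beta I$ for every $h$.

Constant coordinates contribute no error, so fix a coordinate $i$ that is not constant under $\mu$. Define
$$\Psi(h)=\tfrac12\big(\mathbb E_{\mu_h}[x\mid x_i=1]-\mathbb E_{\mu_h}[x\mid x_i=-1]\big).$$
This vector does not depend on $h_i$. We may thus choose $h_i$ to make $x_i$ unbiased, and then the law of total covariance gives $\Psi\Psi^T\preceq\beta I$. Since $\Psi_i=1$,
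$$1\le\|\Psi(h)\|^2\le\beta\qquad\text{for all }h.\tag{13}$$

Observe $Y_s=sx+B_s$, where $(B_s)$ is a standard Brownian motion. The posterior at time $s$ is $\mu_{Y_s}$. Let $a_s=\mathbb E[x_i\mid Y_s]$. The filtering equation [17] reads
$$da_s=\langle\operatorname{Cov}_{\mu_{Y_s}}(x_i,x),dW_s\rangle=(1-a_s^2)\langle\Psi(Y_s),dW_s\rangle,$$
where $W$ is the innovation Brownian motion.

Let $T(u)$ be the time at which $\int_0^s\|\Psi(Y_r)\|^2dr$ reaches $u$. By the Dambis–Dubins–Schwarz theorem, $\bar a_u=a_{T(u)}$ solves $d\bar a=(1-\bar a^2)\,d\bar W$ for a scalar Brownian motion $\bar W$. Solutions in $[-1,1]$ are unique in law. The posterior mean of $x_i$ given only its own coordinate of $Y$ solves the same equation from the same initial value, so it has the law of $\bar a$.

By (13), $s\le T(\beta s)\le\beta s$. Optional stopping gives $\mathbb Ea_s^2\le\mathbb E\bar a_{\beta s}^2$. The two estimation errors are one minus these quantities. Taking $s=1/\tau$ and averaging over $i$ and the SI proves $M(\tau)\ge M_{\rm sep}(\tau/\beta)$.

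The inequality for $D_t$ follows by induction in (2), since $M_{\rm sep}$ is nondecreasing. Finally, suppose that each sign is repeated $\beta$ times. Every posterior covariance is then at most $\beta I$, and the average of the $\beta$ observations is sufficient, with noise variance $\tau/\beta$. This gives equality. ∎

## 7 Conclusion

Under (H1)–(H3), each iteration of AMP-SI can multiply the deviation from SE by order $\sqrt K$, and by no more. In this class, the MSE prediction of [1] extends at iteration $t$ to $K=o(n^{1/t})$ and can fail at $K\asymp n^{1/t}$. In the failing example the signal is i.i.d., so the dependence responsible for the failure comes entirely from the SI. We have not determined whether (H3) can be removed from Theorem 2.1(a), and all our asymptotic statements keep $t$ fixed.

## Appendix A: Proof of Lemma 2.1

Differentiating Bayes' formula gives
$$\nabla_a\mathbb E[f(X)\mid a,b]=\lambda_j^{-2}\operatorname{Cov}(f(X),X\mid a,b).$$
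This identifies $J_j$. Part (i) follows from this formula, the bound $\|X\|^2\le BK$, and the identity $\lambda_j^2\operatorname{tr}J_j=\mathbb E[\|X\|^2\mid a,b]-\|g_j\|^2$.

For (ii), let $\chi=\|Z\|^2-K$. Differentiating the Gaussian density in $\tau$ gives
$$R_j'(\tau)=\frac{\mathbb E[\mathcal L_j\chi]}{2\tau},\qquad R_j''(\tau)=\frac{\mathbb E[\mathcal L_j(\chi^2-4\chi-2K)]}{4\tau^2}.$$
The variable $\chi$ is independent of $(X,\tilde X)$, with mean zero and variance $2K$. Also $0\le\mathcal L_j\le4B$. Both bounds follow, the first by Cauchy–Schwarz after subtracting $\mathbb E[\mathcal L_j\mid X,\tilde X]$.

For (iii), put $Y=X+\lambda_jZ$ and differentiate the loss instead of the density:
$$KR_j'(\lambda_j^2)=\lambda_j^{-2}\,\mathbb E\big[(g_j-X)^TJ_j(Y-X)\big].$$
Conditioning on $(Y,\tilde X)$ turns the right side into $\lambda_j^{-2}\mathbb E\operatorname{tr}[J_j\operatorname{Cov}(X\mid Y,\tilde X)]=\mathbb E\operatorname{tr}[J_j^2]$. ∎

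## Appendix B: Proof of Lemma 3.1

We show that, with probability at least $c/\sqrt K$, the posterior puts constant mass both on the true word and far from it. All estimates are uniform in $\tau\in I$.

Let $Y=X+\sqrt\tau Z$, and let $\pi$ be the posterior of $X$ given $Y$ alone. Draw $X'$ from $\pi$, conditionally independently of $X$. The pairs $(X_i,X_i')$ are i.i.d., and $\mathbb P(X_i\ne X_i')\ge2p$ for a constant $p>0$. With $d_H$ denoting Hamming distance, put
$$\mathcal S=\{x':d_H(x',X)\ge pK,\ \pi(x')\le\pi(X)\}.$$
The sample $X'$ meets the first condition with probability $1-o(1)$. By exchangeability, it meets the second with probability at least $1/2$. Hence $\mathbb E\pi(\mathcal S)\ge1/2-o(1)$, and $\mathbb P(\pi(\mathcal S)\ge1/4)\ge1/4$ for large $K$.

The variable $-\log_2\pi(X)$ is a sum of $K$ i.i.d. terms with bounded variance. It lies in a deterministic interval of length $C\sqrt K$ with probability at least $7/8$. By the pigeonhole principle, there is an integer $k\ge0$ for which the event
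$$\mathcal E=\{\pi(\mathcal S)\ge1/4,\ \ 2^{-k-1}<\pi(X)\le2^{-k}\}$$
has probability at least $c/\sqrt K$.

Let $\mathcal C$ be the kernel of an independent uniform $k\times K$ binary matrix. Condition on $(X,Y)$ in $\mathcal E$. For $x'\ne X$, the events $x'\in[X]_{\mathcal C}$ have probability $2^{-k}$. They are pairwise independent, because two distinct nonzero vectors over $\mathbb F_2$ are linearly independent. Define
$$T=2^k\pi(\mathcal S\cap[X]_{\mathcal C}),\qquad T'=2^k\pi([X]_{\mathcal C}).$$
Then
$$\mathbb ET\ge\tfrac14,\qquad\operatorname{Var}T\le2^k\sum_{x'\in\mathcal S}\pi(x')^2\le1,\qquad\mathbb ET'\le2.$$
The Paley–Zygmund inequality gives $\mathbb P(T\ge1/8)\ge1/68$, and Markov's inequality gives $\mathbb P(T'>272)\le1/136$.

So, with conditional probability at least $1/136$, the posterior given $(Y,[X]_{\mathcal C})$ puts mass at least $1/544$ on $X$ and at least $1/2176$ on $\mathcal S$. The unit-norm linear functional $x'\mapsto\langle X,x'\rangle/\sqrt K$ equals $\sqrt K$ at $X$ and is at most $(1-2p)\sqrt K$ on $\mathcal S$. The posterior covariance therefore has an eigenvalue of at least $cK$.

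Averaging over $(X,Y)$ and the code gives $\mathbb E\operatorname{tr}[\operatorname{Cov}^2]\ge cK^2/\sqrt K$. Some fixed code does at least as well as this average, which proves the lemma. ∎
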